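# ImPreZO: Heavy-Tailed Directions Turn a Scalar Gauss–Newton Step Size into a Diagonal Preconditioner

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order (ZO) fine-tuning appears to force a choice. A diagonal Hessian preconditioner costs one stored number per parameter and is hard to estimate, while a scalar curvature step size treats all coordinates alike. We show that the scalar does the work of the diagonal once the law of the perturbation is changed. For every positive definite curvature matrix, Cauchy perturbations reproduce the progress of the inverse-square-root diagonal preconditioner up to a factor $\pi/2$. A single tuning-free sparse law competes, up to $O(\log d)$, with *every* diagonal preconditioner that shrinks sharper coordinates without overcorrecting them. Up to constants, this is exactly the class that symmetric laws produce on diagonal problems, and the logarithm is necessary.

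The resulting optimizer uses two forward passes per step and stores no preconditioner. We prove nonconvex minibatch guarantees in the small-perturbation limit, under a quadratic upper model and moment conditions on the probes. For convex linearized networks with solutions in an $\ell_p$ ball, $p\ge2$, the optimizer is minimax optimal whenever the curvature is not concentrated on as few coordinates as there are forward passes. This holds even against algorithms that know the coordinate curvature bounds and have unlimited memory.

## 1 Introduction

ZO optimizers such as MeZO (Malladi et al., 2023) fine-tune a language model with roughly the memory needed for inference. Their weakness is conditioning: a dense Gaussian perturbation touches every sharp coordinate, and those coordinates limit the step in all the others. HiZOO (Zhao et al., 2025) responds by estimating the Hessian diagonal. This requires a parameter-sized buffer and a third forward pass.

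GaNsZO (Anonymous, 2026) reports that the true diagonal is highly skewed, and that HiZOO's estimate is either nearly constant or unstable. It abandons the diagonal and divides each step by the Gauss–Newton curvature along the sampled direction. This removes the overhead, but its guarantee is still governed by the Hessian trace, as MeZO's is. This leaves the question: *Can a ZO method have the benefit of the exact diagonal without estimating or storing it?*

We show that it can. With heavy-tailed or randomly sparse directions, the directional curvature varies greatly between draws. Dividing by it lengthens precisely those steps that happen to avoid the sharp coordinates. We call the resulting method **Im**plicitly **Pre**conditioned **ZO** (ImPreZO). The main contributions are:

1. **Preconditioning without a preconditioner.** Stable laws give the power preconditioners up to a factor $\pi/2$. One *harmonic* law gives all admissible preconditioners at once up to $O(\log d)$, including all damped and clipped Jacobi rules. The Hessian need not be close to diagonal.
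2. **The exact limits.** On diagonal problems, we characterize up to a constant the preconditioners that symmetric laws can produce. There the optimal price of competing with all of them is exactly $1+\frac12+\dots+\frac1d$.
3. **Convergence.** Under Assumptions 3.1 and 3.2, ImPreZO competes on nonconvex minibatch problems with an admissible preconditioner chosen afresh at every iterate from the exact diagonal.
4. **Optimality.** For convex linearized networks and a symmetric set of possible solutions, ImPreZO matches the worst-case bound of *every* diagonal preconditioner up to $O(\log d)$. If the set is also convex and quadratically convex, and the curvature is sufficiently spread, no forward-only algorithm improves on it by more than that factor.

## 2 Related Works

**Curvature in ZO fine-tuning.** HiZOO estimates a preconditioner, and the Hessian-aware analysis of Ye et al. (2025) assumes that one is available. AdaMeZO (Cai et al., 2026) forms Adam-style updates without maintaining the moments. GaNsZO and Chaubard et al. (2026) scale each probe by its own curvature. We take the two-pass Gauss–Newton probe from GaNsZO, which builds on PseuZO (Yue et al., 2025).

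**Complexity of ZO methods.** Yue et al. (2023) bound the complexity through $\operatorname{tr}H$ and, with momentum, $\operatorname{tr}H^{1/2}$. Akiyama (2026) needs only a pointwise trace-norm bound. These guarantees are rotation invariant, so they cannot express the gain from a diagonal preconditioner. Gorbunov et al. (2018) treat $\ell_1$ and $\ell_2$ geometry under Euclidean smoothness.

The two endpoints of our first theorem are known. Gower & Richtárik (2015) prove the Gaussian case, with the constant $2/\pi$. Uniform coordinate descent with exact steps performs Jacobi scaling at a cost of $d$ (Nesterov, 2012). To our knowledge, the range between them, the universal law and the converses are new.

**Borrowed ideas.** Stable projections come from sketching (Indyk, 2006). Cauchy mutations (Yao et al., 1999) and power-law mutation sizes (Doerr et al., 2017) are familiar in evolutionary search. Quadratic convexity is due to Donoho et al. (1990), and Levy & Duchi (2019) connect it to the optimality of diagonal first-order methods. Our convex proofs adapt the relaxed greedy recursion (Jones, 1992) and the virtual-iterate technique (Mania et al., 2017).

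## 3 Motivation and Analysis

### 3.1 Preliminaries

Let $L=g\circ h$ be a differentiable loss on $\mathbb R^d$, where $h$ is the network and $g$ is the known outer loss. Assume $L^*=\inf L>-\infty$, and put $\Delta=L(\theta_0)-L^*$. Write $\|v\|_A^2=v^\top Av$.

Two forward passes give $\Delta o=(h(\theta+\mu z)-h(\theta))/\mu$. From it we obtain a slope estimate $\hat\phi=\nabla g^\top\Delta o$ and a curvature estimate $\hat\sigma=\Delta o^\top\nabla^2g\,\Delta o$. As in the analysis of GaNsZO, we take $\mu\to0$.

**Assumption 3.1 (Upper model).** For each $\theta$ there is a matrix $H(\theta)\succ0$ such that, for all $u$,
$$L(\theta+u)\le L(\theta)+\nabla L(\theta)^\top u+\tfrac12\|u\|^2_{H(\theta)}.$$

We write $\sigma(z)=z^\top H(\theta)z$.

**Assumption 3.2 (Probes).** Given the past and $z$, the estimates $\hat\phi$ and $\hat\sigma>0$ are independent, and
$$\mathbb E\hat\phi=\nabla L(\theta)^\top z,\qquad \operatorname{Var}\hat\phi\le s^2\sigma(z),\qquad \mathbb E\hat\sigma\le\sigma(z),\qquad \mathbb E\big(\sigma(z)/\hat\sigma\big)^2\le K.$$

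Independence is obtained by splitting the minibatch. After a constant rescaling, the conditions on $\hat\sigma$ follow from GaNsZO's Hessian decomposition and stochastic Hessian assumptions. Our noise condition differs from its trace bound by measuring noise relative to curvature. The probes are *exact* if $\hat\phi=\nabla L^\top z$ and $\hat\sigma=\sigma(z)$.

A *linearized model* is a loss $L(\theta)=g(h_0+J(\theta-\theta_0))$, where $g$ is convex with $1$-Lipschitz gradient. It has the upper model $H=J^\top J$. Taking $\hat\sigma=\|\Delta o\|^2$ makes the probes exact for every $\mu>0$.

### 3.2 Revisiting Diagonal Preconditioning

Let $c\in(0,\infty)^d$ be the diagonal of $H$, or an upper bound on it. For a positive diagonal matrix $D$, define its normalization
$$\bar D=D\Big/\sum_jD_jc_j.$$

Our benchmark is an idealized HiZOO that receives the exact diagonal for free. This *oracle method* chooses $D$, draws $z\sim\mathcal N(0,\bar D)$, and updates $\theta\leftarrow\theta-\eta\hat\phi z$.

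**Proposition 3.3 (The benchmark).** Under Assumptions 3.1 and 3.2, the oracle method with $0<\eta\le1/3$ satisfies
$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(\theta_t)\|^2_{\bar D_t}\le\frac{2\Delta}{\eta T}+3\eta s^2. \tag{1}$$
On a quadratic with Hessian $H$, its expected one-step decrease is at most $\frac12\|\nabla L\|_{\bar D}^2$, whatever the learning rate.

Thus $\|\nabla L\|^2_{\bar D}$ measures what the preconditioner $D$ can achieve.

**Definition 3.4.** A positive diagonal matrix $D$ is *admissible* for $c$ if
$$c_i\le c_j\quad\Longrightarrow\quad D_i\ge D_j\ \text{ and }\ D_ic_i\le D_jc_j.$$

In words, sharper coordinates receive smaller steps, but the order of the curvatures is not reversed. Examples are $D_i=(c_i+\lambda)^{-b}$ for $b\in[0,1]$, $D_i=1/(\sqrt{c_i}+\lambda)$, and $D_i=1/\max(c_i,\lambda)$, for any $\lambda\ge0$.

## 4 Our Method

### 4.1 Motivation

Let $z$ have a law $\nu$ on $\mathbb R^d\setminus\{0\}$. The exact Gauss–Newton step is $-(\nabla L^\top z)z/\sigma(z)$. Its mean is $-P_\nu(H)\nabla L$, where
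$$P_\nu(H)=\mathbb E\,\frac{zz^\top}{z^\top Hz},\qquad \operatorname{tr}\big(P_\nu(H)H\big)=1. \tag{2}$$
On a quadratic, its expected decrease is $\frac12\|\nabla L\|^2_{P_\nu(H)}$. So $P_\nu(H)$ plays the role of $\bar D$, although it is never formed.

For Gaussian $z$ and large effective rank, the denominator concentrates and $P_\nu(H)$ is close to $I/\operatorname{tr}H$. We therefore look for laws under which the denominator does not concentrate.

### 4.2 Implicitly Preconditioned ZO

We use directions $z_i=\sqrt{w_i}\,\xi_i$, where $\xi\sim\mathcal N(0,I)$ is independent of the random weights $w$. Let $\ell_d=\sum_{k=1}^d1/k$.

- **Stable law with parameter $a\in(0,1]$.** The $w_i$ are independent, with $\mathbb Ee^{-tw_i}=e^{-t^a}$. Then the $z_i$ are symmetric $2a$-stable: Gaussian for $a=1$ and Cauchy for $a=1/2$.
- **Harmonic law.** Choose $k\in\{1,\dots,d\}$ with probability $1/(k\ell_d)$. Let $w$ be the indicator of a uniformly random set of $k$ coordinates.

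Both can be regenerated coordinate by coordinate from a seed.

> **Algorithm 1: ImPreZO**
>
> **Require:** $\theta_0$, law $\nu$, learning rates $\eta_t$, optional weight decay $\omega_t$ (default $0$).
>
> **for** $t=0,\dots,T-1$:
> 1. If $\omega_t>0$, set $\theta\leftarrow\theta_0+(1-\omega_t)(\theta-\theta_0)$.
> 2. Draw a seed defining $z\sim\nu$, and independent batches $\mathcal B,\mathcal B'$.
> 3. Compute $\Delta o$ with two forward passes on $\mathcal B\cup\mathcal B'$.
> 4. Compute $\hat\phi$ on $\mathcal B$ and $\hat\sigma$ on $\mathcal B'$.
> 5. Regenerate $z$ and set $\theta\leftarrow\theta-\eta_t(\hat\phi/\hat\sigma)z$, with $0/0=0$.

Without weight decay, the memory requirement is that of GaNsZO. Weight decay needs read access to $\theta_0$, or training of the displacement itself, as with zero-initialized adapters.

### 4.3 Theoretical Analysis

All proofs are in Appendix A. The central quantity is
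$$m_i=\sum_{j=1}^d\min(c_i,c_j).$$
It is the trace after clipping every coordinate curvature at the level of coordinate $i$.

**Theorem 4.1 (Implicit preconditioning).** Let $H\succ0$ satisfy $H_{ii}\le c_i$ for all $i$.

(a) For the stable law,
$$P_\nu(H)\succeq\frac2\pi\,\bar D,\qquad D_i=c_i^{\,a-1}.$$

(b) For the harmonic law, simultaneously for all $D$ admissible for $c$,
$$P_\nu(H)\succeq\frac{2}{\pi\ell_d}\operatorname{diag}(1/m_i)\succeq\frac{2}{\pi\ell_d}\,\bar D.$$

Neither law depends on $H$ or $c$. The next theorem shows that both the class and the factor in (b) are the right ones. Call a law or a set *symmetric* if it is invariant under permutations and sign changes of the coordinates.

**Theorem 4.2 (Exact limits).**

(a) If $\nu$ is symmetric and $H=\operatorname{diag}(c)$, then $P_\nu(H)$ is diagonal and admissible for $c$.

(b) Conversely, for every $D$ admissible for $c$, there is a symmetric law with $P_\nu(H)\succeq\bar D/(8\pi)$ for all $H\succ0$ with $H_{ii}\le c_i$.

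(c) Suppose that for every $H=\operatorname{diag}(c)$, some law, which may depend on $H$, satisfies $P_\nu(H)\succeq\bar D/C$ for all admissible $D$. Then $C\ge\ell_d$. On diagonal matrices, the harmonic law with random signs in place of $\xi$ attains $C=\ell_d$.

Since nothing is estimated across steps, the curvature may change arbitrarily between iterates.

**Theorem 4.3 (Nonconvex minibatch losses).** Under Assumptions 3.1 and 3.2, run Algorithm 1 without weight decay and with constant $0<\eta\le1/K$. Let $c_t$ be the diagonal of $H(\theta_t)$, and put
$$\mathcal E_T=\frac{2\Delta}{\eta T}+\eta Ks^2.$$
The harmonic law satisfies
$$\frac1T\sum_{t<T}\mathbb E\sup_{D\text{ admissible for }c_t}\|\nabla L(\theta_t)\|^2_{\bar D}\le\frac{\pi\ell_d}{2}\,\mathcal E_T. \tag{3}$$
The stable law satisfies the same bound for the single choice $D_i=c_{t,i}^{a-1}$, without the factor $\ell_d$. In particular, Cauchy directions give
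$$\frac1T\sum_{t<T}\mathbb E\,\frac{\|\nabla L(\theta_t)\|_1^2}{\big(\sum_i\sqrt{c_{t,i}}\big)^2}\le\frac\pi2\,\mathcal E_T. \tag{4}$$

For constant $K$, inequality (3) is the oracle guarantee (1) up to $O(\log d)$. The competitor may even use the exact gradient to choose its damping at each step.

**Theorem 4.4 (Convex losses).** Let $L$ be convex with minimizer $\theta_0+x^*$. Suppose that Assumption 3.1 holds, that the probes are exact, and that $P_\nu(H(\theta))\succeq P_0\succ0$ for all $\theta$. Put $Q=\|x^*\|^2_{P_0^{-1}}$.

(a) With $\eta_t=1$ and $\omega_t=2/(t+2)$,
$$\mathbb EL(\theta_T)-L^*\le\frac{2Q}{T+1}.$$

(b) If $H$ is constant, weight decay is unnecessary. For an integer $n\ge1$, run phases $j=0,\dots,n-1$ of $8n2^n$ steps each, with $\eta=2^{j-n}/(2n)$ in phase $j$. After $T=8n^22^n$ steps,
$$\mathbb EL(\theta_T)-L^*\le\frac{8Q\log_2^2T}{T}.$$

If $H_{ii}(\theta)\le c_i$ everywhere, Theorem 4.1 allows
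$$Q=\frac{\pi\ell_d}{2}\sum_im_ix_i^{*2}\quad\text{(harmonic)},\qquad Q=\frac\pi2\sum_jc_j^a\sum_ic_i^{1-a}x_i^{*2}\quad\text{(stable)}. \tag{5}$$
Neither schedule uses a problem parameter.

Finally, we compare with all diagonal preconditioners and with all algorithms. Let $X\subset\mathbb R^d$ be compact and symmetric. Symmetry expresses that we do not know in advance which coordinates must move. Let $\mathcal F(c,X)$ consist of the linearized models with $\|Je_i\|^2\le c_i$ that have a minimizer in $\theta_0+X$. Define
$$W_k=\max_{x\in X}\ \min_{|S|\le k}\ \sum_{i\notin S}|x_i|\sqrt{c_i}.$$
The set $X$ is *quadratically convex* if $\{(x_1^2,\dots,x_d^2):x\in X\}$ is convex. All $\ell_p$ balls with $p\ge2$ have this property.

**Theorem 4.5 (The value of knowing the diagonal).**

(a) On $\mathcal F(c,X)$, the harmonic law with the schedule of Theorem 4.4(a) satisfies
$$\mathbb EL(\theta_T)-L^*\le\frac{\pi\ell_d}{T+1}\ \inf_D\ \max_{x\in X}\|x\|^2_{\bar D^{-1}},$$
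where the infimum is over **all** positive diagonal matrices.

(b) If $X$ is quadratically convex, this infimum equals $W_0^2$. If $X$ is an $\ell_p$ ball, with $2\le p\le\infty$ and $1/p+1/q=1$, then the stable law with $a=q/2$ has expected error at most $\pi W_0^2/(T+1)$.

(c) Let $X$ be convex. Consider any randomized algorithm that knows $c$, $X$ and $g$, has unlimited memory, and observes the entire network output at $N$ adaptively chosen points. On some member of $\mathcal F(c,X)$, its expected error is at least
$$\frac{W_k^2}{4096\,k},\qquad k=8(N+1).$$

Suppose that $X$ is convex and quadratically convex, and that $W_{8(N+1)}\ge W_0/2$. Then the harmonic method is within $O(\log d)$ of every forward-only algorithm. On $\ell_p$ balls with $p\geq 2$, the stable method is within an absolute constant. For these balls, the condition holds whenever the $8(N+1)$ sharpest coordinates carry at most half of $\sum_ic_i^{q/2}$, as one sees by taking $x_i\propto c_i^{(q-1)/2}$.

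The upper bounds also hold without weight decay, at an extra factor $O(\log^2T)$. To see this, apply Theorem 4.4(b) with $H=J^\top J+\lambda I$ and any $0<\lambda\le\min_ic_i$.

## 5 Comparison on a Skewed Quadratic

The gain can be the entire dimension. The following problem has the pattern reported in GaNsZO: a few large diagonal entries and many near zero. Let $r=d-3\ge1$, $\theta_0=0$, and
$$L(\theta)=\tfrac12\|H^{1/2}(\theta-\mathbf 1)\|^2,\qquad H=I_3\oplus\frac{\mathbf 1\mathbf 1^\top+I_r}{r^2}.$$

**Proposition 5.1.** With exact probes and any prescribed learning rates in $[0,2]$, each of the following has expected error at least $1/16$ after $T\le r/16$ steps:

- Gaussian GaNsZO, with its initialization $\sigma_0=1$ and any moving-average coefficient;
- uniform coordinate descent;
- the oracle method with the exact Jacobi preconditioner $D_i=1/c_i$.

ImPreZO with Cauchy directions and the schedule of Theorem 4.4(b) has expected error at most $248\log_2^2T/T$, for every $d$.

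The quantities in the spectral bounds also grow on this problem: $\operatorname{tr}(H)\|x^*\|^2\ge3d$ and $\operatorname{tr}(H^{1/2})\|x^*\|\ge3\sqrt d$.

## 6 Conclusions

A scalar Gauss–Newton step size defines an implicit preconditioner, and the perturbation law determines which one. Suitable laws recover the guarantees of exact diagonal preconditioning without its buffer, its estimator or its extra forward pass.

Our results are theoretical. We have not run language-model experiments, and we do not analyze finite precision or finite $\mu$ for nonlinear networks. We claim optimality among all algorithms only in the regime stated after Theorem 4.5.

## References

- S. Akiyama. Revisiting the dimension dependence of zeroth-order optimization under Hessian trace-norm conditions. arXiv:2612.06907, 2026.
- Anonymous. GaNsZO: Gauss-Newton step-sized zeroth-order optimization for memory-efficient LLM fine-tuning. Manuscript under review; see also arXiv:2612.07143, 2026.
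- Z. Cai, H. Chen, G. Zhu. AdaMeZO: Adam-style zeroth-order optimizer for LLM fine-tuning without maintaining the moments. arXiv:2605.00650, 2026.
- F. Chaubard, M. Kochenderfer, C. Ré. Probe-space preconditioning for fast and stable zero-order training. arXiv:2609.38095, 2026.
- B. Doerr, H. P. Le, R. Makhmara, T. D. Nguyen. Fast genetic algorithms. *GECCO*, 2017.
- D. Donoho, R. Liu, B. MacGibbon. Minimax risk over hyperrectangles, and implications. *Annals of Statistics*, 1990.
- E. Gorbunov, P. Dvurechensky, A. Gasnikov. An accelerated method for derivative-free smooth stochastic convex optimization. arXiv:1802.09022, 2018.
- R. Gower, P. Richtárik. Randomized iterative methods for linear systems. *SIAM J. Matrix Anal. Appl.*, 2015.
- P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. *J. ACM*, 2006.
- L. Jones. A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 1992.
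- D. Levy, J. Duchi. Necessary and sufficient geometries for gradient methods. *NeurIPS*, 2019.
- S. Malladi et al. Fine-tuning language models with just forward passes. *NeurIPS*, 2023.
- H. Mania et al. Perturbed iterate analysis for asynchronous stochastic optimization. *SIAM J. Optim.*, 2017.
- Y. Nesterov. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 2012.
- M. Sion. On general minimax theorems. *Pacific J. Math.*, 1958.
- X. Yao, Y. Liu, G. Lin. Evolutionary programming made faster. *IEEE Trans. Evol. Comput.*, 1999.
- H. Ye, X. Chang, X. Chen. A unified zeroth-order optimization framework via oblivious randomized sketching. arXiv:2510.10945, 2025.
- P. Yue, L. Yang, C. Fang, Z. Lin. Zeroth-order optimization with weak dimension dependency. arXiv:2307.05753, 2023.
- P. Yue, X. Yang, M. Xiao, Z. Lin. PseuZO: Pseudo-zeroth-order algorithm for training deep neural networks. *NeurIPS*, 2025.
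- Y. Zhao et al. Second-order fine-tuning without pain for LLMs: A Hessian informed zeroth-order optimizer. *ICLR*, 2025.

## A Proofs

### A.1 Proof of Proposition 3.3

Put $v=\nabla L(\theta)$. Since $\operatorname{tr}(\bar DH)=1$, we have $\bar DH\bar D\preceq\bar D$. The Gaussian fourth-moment formula gives $\mathbb E\sigma(z)^2\le3$ and
$$\|v\|^2_{\bar D}\le\mathbb E\big[(v^\top z)^2\sigma(z)\big]=\|v\|_{\bar D}^2+2v^\top\bar DH\bar Dv\le3\|v\|^2_{\bar D}.$$
The expected change in $L$ is therefore at most
$$-\eta\|v\|^2_{\bar D}+\tfrac32\eta^2\big(\|v\|^2_{\bar D}+s^2\big).$$
Summing with $\eta\le1/3$ proves (1). On a quadratic, Assumption 3.1 is an equality, so the expected decrease is at most $(\eta-\eta^2/2)\|v\|^2_{\bar D}\le\frac12\|v\|^2_{\bar D}$. □

### A.2 Proof of Theorem 4.1

**Reduction to the weights.** For any random $w\ge0$ with $w\ne0$, define
$$\Lambda_i=\mathbb E\,\frac{w_i}{\sum_jw_jc_j}.$$
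Fix $v\in\mathbb R^d$ and condition on $w$. Then
$$\big(\mathbb E_\xi|v^\top z|\big)^2=\frac2\pi\sum_iw_iv_i^2,\qquad \mathbb E_\xi\sigma(z)\le\sum_jw_jc_j.$$
Cauchy–Schwarz gives
$$\big(\mathbb E_\xi|v^\top z|\big)^2\le\mathbb E_\xi\frac{(v^\top z)^2}{\sigma(z)}\cdot\mathbb E_\xi\sigma(z).$$
Dividing and averaging over $w$, we obtain
$$\mathbb E\,\frac{(v^\top z)^2}{\sigma(z)}\ge\frac2\pi\sum_i\Lambda_iv_i^2. \tag{6}$$
With the convention $0/0=0$, this argument also applies to singular $H\succeq0$ when $v$ lies in the range of $H$.

**(a)** Differentiating the Laplace transform gives $\mathbb E[w_ie^{-tw_i}]=at^{a-1}e^{-t^a}$. Using $1/y=\int_0^\infty e^{-ty}\,dt$ and independence, we recover the classical identity
$$\Lambda_i=\int_0^\infty a(tc_i)^{a-1}\exp\Big(-t^a\sum_jc_j^a\Big)dt=\frac{c_i^{a-1}}{\sum_jc_j^a}.$$
Together with (6), this proves (a).

**(b)** The probability that the support has size $k$ and contains $i$ is $1/(d\ell_d)$, for every $k$. On this event, the rest of the support is a uniform set of $k-1$ other coordinates. The set of predecessors of $i$ in a uniformly random ordering has the same law, given that $i$ is in position $k$. Hence
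$$\Lambda_i=\frac1{\ell_d}\,\mathbb E\,\frac{1}{c_i+\sum_{j\text{ precedes }i}c_j}.$$

Let $U=\{j:c_j\ge c_i\}$ and $u=|U|$. With probability $1/u$, the index $i$ comes first within $U$. Conditional on this event, each $j\notin U$ precedes $i$ with probability $1/(u+1)$. By conditional Jensen,
$$\ell_d\Lambda_i\ge\frac1u\cdot\frac{1}{c_i+\frac1{u+1}\sum_{j\notin U}c_j}\ge\frac{1}{uc_i+\sum_{j\notin U}c_j}=\frac1{m_i}. \tag{7}$$

If $D$ is admissible, then $D_jc_j\ge D_i\min(c_i,c_j)$ for all $i,j$. Summing over $j$ gives
$$\bar D_i\le1/m_i. \tag{8}$$
Inequalities (6)–(8) prove (b). □

### A.3 Proof of Theorem 4.2

**(a)** Write $P=P_\nu(H)$. Sign symmetry makes $P$ diagonal, and permutation symmetry makes its diagonal positive.

Suppose that $c_i\le c_j$. Let $\sigma'$ be $\sigma(z)$ with $z_i$ and $z_j$ exchanged, so that $\sigma'-\sigma=(c_j-c_i)(z_i^2-z_j^2)$. By symmetry,
$$2(P_{ii}-P_{jj})=\mathbb E\,\frac{(c_j-c_i)(z_i^2-z_j^2)^2}{\sigma\sigma'}\ge0.$$
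Writing $Y=\sum_{l\ne i,j}c_lz_l^2$, we also have
$$c_iP_{ii}=\mathbb E\frac{c_iz_i^2}{c_iz_i^2+c_jz_j^2+Y}\le\mathbb E\frac{c_jz_i^2}{c_jz_i^2+c_iz_j^2+Y}=c_jP_{jj}.$$

**(b)** We first decompose $D$ into clipped Jacobi rules. The function $F(t)=\min_iD_i(c_i+t)$ is positive, concave and nondecreasing on $[0,\infty)$. Admissibility gives
$$D_jc_j\le F(c_j)\le2D_jc_j.$$
Interpolate linearly through $(0,0)$ and the points $(c_j,F(c_j))$, and continue as a constant. The result is concave and nondecreasing. Thus there are $b_k\ge0$ such that
$$F(c_j)=\sum_kb_k\min(c_j,c_k)\quad\text{for all }j.$$
In particular,
$$Z:=\sum_kb_km_k=\sum_jF(c_j)\le2\sum_jD_jc_j.$$

Next we realize one clipped rule. Fix $k$, and let the $w_j$ be independent Bernoulli variables with mean $\rho_k=c_k/(2m_k)\le1/2$. For now, let $w=0$ contribute zero to $\Lambda_i$.

The sum $\sum_{j\ne i}w_j\min(c_j,c_k)$ has mean at most $c_k/2$. It is therefore less than $c_k$ with probability at least $1/2$, and in that case it equals $\sum_{j\ne i}w_jc_j$. This event is independent of $w_i$, so
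$$c_i\Lambda_i^{(k)}\ge\frac{\rho_k}{2}\cdot\frac{c_i}{c_i+c_k}\ge\frac{\min(c_i,c_k)}{8m_k}.$$

Finally, choose $k$ with probability $b_km_k/Z$. For this mixture,
$$c_i\Lambda_i\ge\frac{F(c_i)}{8Z}\ge\frac{c_i\bar D_i}{16}.$$
Conditioning on $w\ne0$ preserves symmetry and only increases $\Lambda_i$. Now apply (6).

**(c)** For fixed $i$, the matrix with entries $D_j=1/\max(c_i,c_j)$ is admissible and has $\bar D_i=1/m_i$. The hypothesis therefore gives $P_{ii}\ge1/(Cm_i)$. By (2),
$$C\ge\sum_ic_i/m_i.$$
Take $c_i=\delta^i$ and let $\delta\to0$. Then $m_i/c_i\to i$, so $C\ge\ell_d$.

With random signs and diagonal $H$, we have $P_\nu(H)=\operatorname{diag}(\Lambda_i)$ exactly. Inequalities (7) and (8) then give $C=\ell_d$. □

### A.4 Proof of Theorem 4.3

Condition on the past and on $z$, and put $\phi=\nabla L(\theta_t)^\top z$. Jensen's inequality gives $\mathbb E[1/\hat\sigma]\ge1/\sigma(z)$. By Assumptions 3.1 and 3.2,
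$$\mathbb EL(\theta_{t+1})-L(\theta_t)\le-\frac{\eta\phi^2}{\sigma(z)}+\frac{\eta^2K}{2}\Big(\frac{\phi^2}{\sigma(z)}+s^2\Big).$$
Use $\eta K\le1$ and average over $z$ to obtain
$$\mathbb EL(\theta_{t+1})-L(\theta_t)\le-\frac\eta2\|\nabla L(\theta_t)\|^2_{P_\nu(H(\theta_t))}+\frac{\eta^2Ks^2}{2}. \tag{9}$$
Summing yields
$$\frac1T\sum_{t<T}\mathbb E\|\nabla L(\theta_t)\|^2_{P_\nu(H(\theta_t))}\le\mathcal E_T.$$
Applying Theorem 4.1 at each iterate proves (3) and its stable version. Inequality (4) follows from
$$\|v\|_1^2\le\Big(\sum_iv_i^2/\sqrt{c_i}\Big)\Big(\sum_i\sqrt{c_i}\Big).\qquad□$$

### A.5 Proof of Theorem 4.4

Translate so that $\theta_0=0$, and put $\delta_t=\mathbb EL(\theta_t)-L^*$. For exact probes, (9) holds with $K=1$ and $s=0$.

**(a)** Let $y=(1-\omega_t)\theta_t$ and $v=\nabla L(y)$. Take the tangent inequalities at $y$ for the points $\theta_t$ and $x^*$, with weights $1-\omega_t$ and $\omega_t$. Their sum is
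$$L(y)\le(1-\omega_t)L(\theta_t)+\omega_tL^*-\omega_tv^\top x^*.$$
The step from $y$ decreases the expected loss by at least $\frac12\|v\|^2_{P_0}$. Moreover,
$$-\omega_tv^\top x^*-\tfrac12\|v\|^2_{P_0}\le\tfrac12\omega_t^2Q.$$
Thus $\delta_{t+1}\le(1-\omega_t)\delta_t+\omega_t^2Q/2$, which implies
$$(t+1)(t+2)\delta_{t+1}\le t(t+1)\delta_t+2Q.$$
Summing over $t<T$ proves (a).

**(b)** Put $P=P_\nu(H)$, $v_t=\nabla L(\theta_t)$, and
$$\tau_t=\sum_{l<t}\eta_l^2\,\mathbb E\|v_l\|_P^2.$$
By (9), $\delta_t$ is nonincreasing and
$$\tau_t\le2\sum_{l<t}\eta_l(\delta_l-\delta_{l+1}). \tag{10}$$

Define $y_0=0$ and $y_{t+1}=y_t-\eta_tPv_t$. Then $\zeta_t=\theta_t-y_t$ is a martingale. The actual step has conditional second moment $\eta_t^2\|v_t\|_P^2$ in the $H$-norm, so $\mathbb E\|\zeta_t\|_H^2\le\tau_t$. Assumption 3.1 at the minimizer gives
$$\mathbb EL(x^*+\zeta_t)\le L^*+\tau_t/2.$$
By convexity,
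$$\mathbb E\,v_t^\top(y_t-x^*)=\mathbb E\,v_t^\top\big(\theta_t-(x^*+\zeta_t)\big)\ge\delta_t-\tau_t/2.$$
Consequently,
$$\mathbb E\|y_{t+1}-x^*\|^2_{P^{-1}}\le\mathbb E\|y_t-x^*\|^2_{P^{-1}}-2\eta_t(\delta_t-\tau_t/2)+\tau_{t+1}-\tau_t.$$
Sum this inequality, using $\|x^*\|^2_{P^{-1}}\le Q$ and the monotonicity of $\delta_t$ and $\tau_t$. This gives
$$\delta_t\le\frac{\tau_t}{2}+\frac{Q+\tau_t}{2\sum_{l<t}\eta_l}. \tag{11}$$

We show by induction that the error at the start of phase $j$ is at most $2^{-j}Q$. By (2), $H\preceq P^{-1}$, so $\delta_0\le\frac12\|x^*\|_H^2\le Q$.

Suppose that the claim holds for phases $0,\dots,j$, where $j\le n-1$. Each of these phases contributes at most $2^{-n}Q/n$ to (10). Hence $\tau_t\le2^{-n}Q$ at the end of phase $j$. The learning rates in phase $j$ sum to $2^{j+2}$, so (11) gives
$$\delta_t\le2^{-n-1}Q+2^{-j-2}Q\le2^{-j-1}Q.$$
This completes the induction. The final error is at most $2^{-n}Q=8n^2Q/T$, and $n\le\log_2T$. □

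### A.6 Proof of Theorem 4.5

In a linearized model, $\nabla L$ lies in the range of $J^\top J$. Hence (6) and the proof of Theorem 4.4(a) apply even when $J^\top J$ is singular.

**(a)** By (5), it suffices to prove, for every positive diagonal $D$, that
$$\max_{x\in X}\sum_im_ix_i^2\le\max_{x\in X}\sum_{i,j}x_i^2c_j\frac{D_j}{D_i}. \tag{12}$$

Order the coordinates so that $c_1\ge\dots\ge c_d$. Then the $m_i$ are nonincreasing. By symmetry, the left side has a maximizer $x$ with $|x_1|\ge\dots\ge|x_d|$.

Rearranging $D$ in nondecreasing order does not increase $\sum_jc_jD_j$ and does not change $\max_X\sum_ix_i^2/D_i$. So we may assume that $D_1\le\dots\le D_d$.

Evaluate both sums in (12) at this $x$. The terms with $i=j$ agree. For $i<j$, put $\rho=D_j/D_i\ge1$. The pair contributes $c_j(x_i^2+x_j^2)$ on the left. On the right it contributes
$$x_i^2c_j\rho+x_j^2c_i/\rho\ge c_j\big(x_i^2\rho+x_j^2/\rho\big)\ge c_j(x_i^2+x_j^2),$$
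because $(\rho-1)(x_i^2-x_j^2/\rho)\ge0$. This proves (12).

**(b)** We use Sion's (1958) theorem: for a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum commute.

The function $\sum_iu_i/D_i$ is convex in $D$ on $\{D>0:\sum_iD_ic_i=1\}$. It is linear in $u$ on the compact convex set $\{(x_i^2)_i:x\in X\}$. By Cauchy–Schwarz, its infimum over $D$ is $(\sum_i\sqrt{u_ic_i})^2$. The minimax value is therefore $W_0^2$.

For the $\ell_p$ ball of radius $R$, we have $W_0=R\|\sqrt c\|_q$. With $a=q/2$, Hölder's inequality gives
$$\sum_jc_j^a\sum_ic_i^{1-a}x_i^2\le\Big(\sum_jc_j^a\Big)^{1/a}\|x\|_p^2\le W_0^2.$$
Now apply (5) and Theorem 4.4(a).

**(c)** We may assume that $W_k>0$ and $\theta_0=0$.

*Construction.* Choose $x\in X$ attaining $W_k$, and give coordinate $i$ the mass $|x_i|\sqrt{c_i}$. Put $\beta=W_k/(2k)$.

There are disjoint groups of coordinates $G_1,\dots,G_k$, each of mass at least $\beta$. If the $k$ largest masses are all at least $\beta$, take singletons. Otherwise, the remaining masses are each less than $\beta$ and sum to $2k\beta$. Greedy grouping then produces $k$ groups with masses in $[\beta,2\beta)$.

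Define $A:\mathbb R^d\to\mathbb R^k$ by
$$(A\theta)_l=\sum_{i\in G_l}\sqrt{c_i}\,\theta_i.$$
Since $X$ is convex and symmetric, it contains the box $\prod_i[-|x_i|,|x_i|]$. Thus $AX\supseteq[-\beta,\beta]^k$.

Fix $b\in\mathbb R^k$ of norm $\rho=\beta\sqrt k/4$, and let $O$ be a Haar-distributed orthogonal matrix. Set
$$h(\theta)=OA\theta,\qquad g(u)=\tfrac12\big(\|u-b\|-\rho/4\big)_+^2.$$
The function $g$ is half the squared distance to a ball, so it is convex with $1$-Lipschitz gradient. Also $\|OAe_i\|^2\le c_i$.

*Most instances belong to the class.* The vector $y=O^\top b$ is uniform on the sphere of radius $\rho$, so $\mathbb Ey_l^4\le3\rho^4/k^2$. Since $(|t|-\beta)_+\le t^2/(4\beta)$,
$$\mathbb E\operatorname{dist}^2\big(y,[-\beta,\beta]^k\big)\le\frac{3\rho^4}{16k\beta^2}=\frac{3\rho^2}{256}.$$
By Markov's inequality, this distance is at most $\rho/4$ with probability at least $13/16$. In that case $L$ vanishes at some point of $X$, so $L\in\mathcal F(c,X)$ and $L^*=0$.

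*The algorithm usually fails.* Fix the algorithm's internal randomness, and treat its output as query number $N+1$. Apply Gram–Schmidt to the images of the queries under $A$. Whenever an image depends on the earlier ones, add a new orthogonal unit vector by a fixed rule. This gives orthonormal vectors $u_1,\dots,u_{N+1}$.

Each $u_t$ is determined by $Ou_1,\dots,Ou_{t-1}$. By Haar invariance, $Ou_t$ is conditionally uniform on the unit sphere orthogonal to these earlier images. The span $V$ of all the images is therefore a uniformly random subspace of dimension $N+1$, and
$$\mathbb E\|\Pi_Vb\|^2=\rho^2(N+1)/k=\rho^2/8.$$
By Markov's inequality, $\operatorname{dist}(b,V)\ge\rho/2$ with probability at least $5/6$. The network output at the returned point lies in $V$, so its loss is then at least $\rho^2/32$.

Both events occur with probability at least $1-\frac3{16}-\frac16>\frac12$. Averaging over $O$ and the internal randomness, some instance in $\mathcal F(c,X)$ has expected error at least
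$$\frac{\rho^2}{64}=\frac{W_k^2}{4096\,k}.\qquad□$$

### A.7 Proof of Proposition 5.1

Here $x^*=\mathbf 1$ and $\sum_i\sqrt{c_i}=3+\sqrt2$. For Cauchy directions, (5) gives $Q=\frac\pi2(3+\sqrt2)^2<31$. Theorem 4.4(b) proves the upper bound.

For GaNsZO, work in an eigenbasis of $H$. The second block has the eigenvalue $\lambda=(r+1)/r^2\le2/r$. Let $e_t$ be the component of $\theta_t-\mathbf 1$ along its eigenvector, so that $e_0^2=r$. Let $\xi_t$ be the corresponding component of $z_t$.

Condition on the absolute values of all coordinates of all directions in this basis. This fixes every smoothed curvature $\sigma_t$ and leaves the signs independent. The conditional mean of $e_T$ is therefore
$$e_0\prod_{t<T}(1-\gamma_t),\qquad\gamma_t=\eta_t\lambda\xi_t^2/\sigma_t.$$

Each $\sigma_t$ is a convex combination of $1$ and the curvatures observed so far. Each observed curvature is at least a $\chi_3^2$ variable coming from the first block, and these variables are independent of $\xi_t$. Since $\mathbb E[1/\chi_3^2]=1$, convexity of $1/x$ gives $\mathbb E\gamma_t\le4/r$.

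For $T\le r/16$, it follows that $\sum_t\gamma_t\le1/2$ with probability at least $1/2$. On this event the product is at least $1/2$. Conditional Jensen then gives
$$\mathbb EL(\theta_T)\ge\frac12\cdot\frac\lambda2\cdot\frac r4\ge\frac1{16}.$$

Uniform coordinate descent leaves the first coordinate untouched with probability at least $15/16$, and the loss is then at least $1/2$.

For the Jacobi oracle, $\bar D_1=1/d$. The mean error in the first coordinate has magnitude $\prod_t(1-\eta_t/d)\ge7/8$, so the expected loss is at least $\frac12(7/8)^2$. □
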